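# Tight approximation guarantees for the two-stage robust weighted vertex *p*-center problem with metric bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-stage robust weighted vertex $p$-center problem ($RPCP_2$), $p$ facilities are opened while demands and travel times are only known to lie in intervals. The demand nodes are allocated after the data are revealed, and the worst-case regret is minimized. This paper determines what can be guaranteed in polynomial time when the lower bounds and the upper bounds on the travel times each satisfy the triangle inequality. We give a greedy algorithm whose radius, in every scenario, is at most 9 times the optimal radius of that scenario plus 5 times the optimal regret. We prove that neither constant can be lowered, however large the other one is: 9 is optimal unless NP = RP, and 5 is optimal unless P = NP. When all lower bounds on the demands are zero, the best pair of constants is $(3,5)$ unless P = NP. The guarantee $(9,5)$ and the optimality of 9 also hold for the single-stage problem ($RPCP_1$).

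**Keywords:** discrete location; $p$-center problem; minmax regret; approximation algorithm; hardness of approximation

## 1 Introduction

The weighted vertex $p$-center problem ($PCP$) asks for $p$ sites, called *centers*, that minimize the largest demand-weighted travel time between a demand node and its nearest center. This value is the *radius*. In emergency logistics, the centers must be chosen before demands and travel times are known. A common model gives an interval for each parameter and minimizes the *robustness cost*, or worst-case regret. This is the largest difference, over all scenarios, between the radius obtained and the optimal radius. Nodes are allocated to centers either in advance ($RPCP_1$, [Lu, 2013]) or once the scenario is known ($RPCP_2$, [Duran-Mateluna et al., 2023]).

[Duran-Mateluna et al., 2023] give exact algorithms for both problems, and two of their findings motivate this work. First, their algorithms reach 100 nodes and 5 centers, and run out of memory on larger instances. Second, the available heuristic for ($RPCP_1$) can be far from optimal: on one instance its solution costs at least 931,200, against an optimum of 495,000. What, then, is the best guarantee that a polynomial-time method can offer?

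The robustness cost cannot be approximated within any factor unless P = NP, since without uncertainty a solution of cost zero is an optimal solution of ($PCP$). We therefore use the criterion of [Ganesh et al., 2020]. A solution is *$(\alpha,\beta)$-robust* if, in every scenario, its radius is at most $\alpha$ times the optimal radius of that scenario plus $\beta$ times the optimal robustness cost.

### 1.1 Contribution and Outline

We call an instance *metric* if the lower bounds and the upper bounds on its travel times each satisfy the triangle inequality. The demand intervals are arbitrary. Our main result is the following.

> Assume NP $\neq$ RP. A polynomial-time algorithm that is $(\alpha,\beta)$-robust on all metric instances of ($RPCP_2$) exists if and only if $\alpha\ge 9$ and $\beta\ge 5$.

There is thus no trade-off between the two constants. One algorithm attains both, with a number of arithmetic operations that is linear in the size of the travel time matrix up to logarithmic factors. To our knowledge, no constant guarantee was known for this problem with uncertain travel times. We also show that none is possible, unless NP = RP, if the triangle inequality is dropped for either bound.

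Section 2 reviews related work. Section 3 presents the algorithm and adapts it to ($RPCP_1$). Section 4 proves the two lower bounds. Section 5 concludes and lists the cases left open.

## 2 Literature review

### 2.1 Approximation of the deterministic weighted vertex *p*-center

When sites and demand nodes may differ, the metric ($PCP$) with unit demands has a 3-approximation, and this factor is optimal unless P = NP ([Hochbaum and Shmoys, 1986]). The algorithm greedily selects nodes with disjoint neighborhoods. [Plesník, 1987] handles weights by scanning the nodes in order of priority, and [Bajpai et al., 2021] obtain the factor 3 in this way for weighted nodes and distinct sites. We use this scan twice.

### 2.2 Regret models and their guarantees

[Averbakh and Berman, 1997] reduce the problem with interval demands and certain travel times to deterministic problems. [Averbakh, 2000] gives reductions of this kind for general minimax objectives. [Lu and Sheu, 2013] and [Lu, 2013] consider interval travel times and apply simulated annealing. [Duran-Mateluna et al., 2023] introduce recourse and solve formulations of exponential size. These works exploit worst-case scenarios in which a single node or element is perturbed. Lemma 1 below is a version of that argument.

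For linear objectives, an optimal solution of the midpoint scenario is $(1,2)$-robust ([Kasperski and Zieliński, 2006]). This rule loses its guarantee in the two-stage model of [Goerigk et al., 2021]. For NP-hard problems with linear objectives, constant pairs $(\alpha,\beta)$ are obtained by [Ganesh et al., 2020], whose approach is generalized by [Klasing et al., 2026].

The closest work is [Ganesh et al., 2021], where travel times are certain and each node is either absent or present with unit demand. For the $p$-center objective they obtain $(3,3)$, and $(9,3)$ when some nodes are always present. They also prove that $\alpha<3$ and $\beta<2$ are NP-hard to achieve. Table 1 compares these results with ours.

| Article | Uncertain demands | Uncertain travel times | Polynomial-time guarantee | Lower bounds |
|---|---|---|---|---|
| [Lu, 2013] | intervals | intervals | none (heuristic) | |
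| [Duran-Mateluna et al., 2023] | intervals | intervals | none (exact) | |
| [Ganesh et al., 2021] | 0 or 1, some fixed | no | $(9,3)$ | $\alpha\ge3,\ \beta\ge2$ |
| This paper | intervals | no | $(7,2)$ | |
| This paper | intervals starting at 0 | intervals | $(3,5)$ | $\alpha\ge3,\ \beta\ge5$ |
| This paper | intervals | intervals | $(9,5)$ | $\alpha\ge9,\ \beta\ge5$ |

Table 1: Related work. Guarantees are for metric instances. The bound $\alpha\ge 9$ assumes NP $\ne$ RP, and the other bounds assume P $\ne$ NP.

## 3 Approximating the robust weighted vertex *p*-center problem

We first express a guarantee as a list of inequalities. These involve NP-hard quantities, which we then estimate. Finally, we present the algorithm and its single-stage version.

### 3.1 Problem definition

Let $V$ be a set of $n$ demand nodes, $U$ a set of $m$ sites, and $\Omega$ the family of subsets of $U$ of size $p$, where $1\le p\le m$. A scenario $w$ consists of demands $d_i^w\in[d_i^-,d_i^+]$ and travel times $t_{ij}^w\in[t_{ij}^-,t_{ij}^+]$. The set $W$ of scenarios is the product of these intervals. All bounds are non-negative integers; rational bounds can be scaled. We assume $d_i^+>0$, as other nodes can be deleted.

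For a matrix $c$ and a set $J\subseteq U$, write $c_i(J)=\min_{j\in J}c_{ij}$. The radius, the optimal radius and the robustness cost are

$$Z(w,J)=\max_{i\in V}d_i^w\,t_i^w(J),\qquad Z_w^*=\min_{J\in\Omega}Z(w,J),\qquad RC(J)=\max_{w\in W}\{Z(w,J)-Z_w^*\}.$$

Problem ($RPCP_2$) is to find a set attaining $RC^*=\min_{J\in\Omega}RC(J)$.

**Definition 1** *A matrix $t$ is* metric *if*

$$t_{ij}\le t_{is}+t_{hs}+t_{hj}\qquad i,h\in V,\ j,s\in U.\tag{1}$$

*An instance is* metric *if both $t^-$ and $t^+$ are metric.*

Inequality (1) is the triangle inequality written with node–site distances only. It is not required of the other scenarios. For example, the proportional boxes in the case study of [Lu, 2013] are metric whenever the nominal travel times are.

**Definition 2** *Let $\alpha\ge1$ and $\beta\ge0$ be constants. A set $J\in\Omega$ is* $(\alpha,\beta)$-robust *if $Z(w,J)\le\alpha Z_w^*+\beta RC^*$ for all $w\in W$. An algorithm is $(\alpha,\beta)$-robust if it always returns such a set.*

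Let $w^-$ be the scenario with every parameter at its lower bound, and let $Z^-=Z^*_{w^-}$. For a site $k$, let

$$g_k=\min\{Z(w^-,S): S\in\Omega,\ k\in S\}$$

be the best radius in $w^-$ when $k$ is imposed. We have $Z^-\le g_k$, and $Z^-\le Z_w^*$ for all $w$. Finally, set

$$u_{ij}=d_i^+t_{ij}^+,\qquad A_{ik}=\max\{d_i^+t_{ik}^-,\ g_k\},\qquad D=\max\{2,\ \max_{i,j}u_{ij}\}.$$

### 3.2 Expressing a guarantee by inequalities

**Lemma 1** *Let $J\in\Omega$, $\alpha\ge1$ and $C\ge0$. Then $Z(w,J)\le\alpha Z_w^*+C$ for all $w\in W$ if and only if*

$$u_i(J)\le\alpha A_{ik}+C\qquad i\in V,\ k\notin J.\tag{2}$$

**Proof** Assume the bound holds in all scenarios, and fix $i$ and $k\notin J$. Let $w$ be obtained from $w^-$ by raising $d_i$, and $t_{ij}$ for all $j\ne k$, to their upper bounds. Then $Z(w,J)\ge u_i(J)$. In $w$, a set attaining $g_k$ serves $i$ at cost at most $d_i^+t_{ik}^-$ and every other node at cost at most $g_k$. Hence $Z_w^*\le A_{ik}$, and (2) follows.

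Conversely, assume (2) and fix $w$ and $i$. Let $S$ be optimal for $w$, and let $k\in S$ serve $i$. If $k\in J$, then $d_i^wt_i^w(J)\le Z_w^*$. Otherwise, note that $g_k\le Z(w^-,S)\le Z_w^*$ and $d_i^wt_{ik}^-\le Z_w^*$. Multiplying (2) by $d_i^w/d_i^+\le1$ gives

$$d_i^wt_i^w(J)\le\alpha\max\{d_i^wt_{ik}^-,\ g_k\}+C\le\alpha Z_w^*+C.\qquad\square$$

With $\alpha=1$, the lemma shows that $RC^*$ is an integer in $[0,D]$.

### 3.3 Estimating the radius when a site is imposed

We use two standard tools.

*Greedy scan.* We are given non-empty sets $B_i\subseteq U$ for $i\in V$, a set $F\subseteq U$, and an order on $V$. The scan keeps node $i$ if $B_i$ is disjoint from $F$ and from the sets of the nodes already kept. The set $Q$ of kept nodes has two immediate properties.

- **(G1)** If some $J\in\Omega$ contains $F$ and meets every $B_i$, then $|F|+|Q|\le p$.
- **(G2)** Every $B_i$ meets $F$, or meets $B_h$ for some $h\in Q$ that equals or precedes $i$.

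*Bisection.* Suppose that a test on the integers of $[L,H]$ succeeds for all values from some integer $v\in[L,H]$ onward. Bisection maintains an upper end that succeeds and a lower end that has failed or equals $L-1$. It therefore returns a successful value that is at most $v$, even if the test is not monotone.

Computing $g_k$ is NP-hard, and a 3-approximation of it would be too coarse for our purpose. The next lemma gives an additive error of at most $2Z^-$, however large $g_k$ is.

**Lemma 2** *If $t^-$ is metric, one can compute in $O(n(m+\log n)\log D)$ operations an integer $z\in[0,Z^-]$ and integers $\gamma_k$ such that*

$$\max\{g_k,\ 3z\}\le\gamma_k\le g_k+2z\qquad k\in U.\tag{3}$$

**Proof** Let $c_{ij}=d_i^-t_{ij}^-$ and $\delta=\max_i c_i(U)$, so that $\delta\le Z^-\le D$. For $z\ge\delta$, run the scan with $B_i=\{j:c_{ij}\le z\}$ and $F=\emptyset$, by non-increasing $d_i^-$. Say that it succeeds if $|Q|\le p$. By (G1), it succeeds for all $z\ge Z^-$. Bisection on $[\delta,D]$ thus gives a successful $z\le Z^-$. Fix this $z$ and its set $Q$, and define

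$$e_k=\min_{S\in\Omega,\ k\in S}\ \max_{h\in Q}c_h(S).$$

By (G2), for each node $i$ there are $h\in Q$ with $d_h^-\ge d_i^-$ and a site $s\in B_i\cap B_h$. For every site $j$, Inequality (1) gives

$$c_{ij}\le c_{is}+c_{hs}+c_{hj}\le 2z+c_{hj}.$$

Hence $e_k\le g_k\le e_k+2z$. As $z\le g_k$, the values $\gamma_k=2z+\max\{z,e_k\}$ satisfy (3).

It remains to compute $\max\{z,e_k\}$. If $|Q|<p$, opening $k$ and one site of $B_h$ for each $h\in Q$ shows that $e_k\le z$. If $|Q|=p$, let

$$f_k=\min\Big\{\min_{h\in Q}c_{hk},\ \min_{j\in U}\ \min_{h\ne h'\in Q}\max\{c_{hj},c_{h'j}\}\Big\},$$

where an empty minimum is $+\infty$. In any $S\in\Omega$ containing $k$, either $k$ serves a node of $Q$, or two nodes of $Q$ are served by the same site. Therefore $e_k\ge f_k$.

If $f_k=c_{hk}$, open $k$ and one site in the set of each of the other $p-1$ kept nodes. If $f_k=\max\{c_{hj},c_{h'j}\}$, open $k$, $j$ and one site in the set of each of the other $p-2$ kept nodes. In both cases at most $p$ sites are opened, so $e_k\le\max\{z,f_k\}$.

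Thus $\max\{z,e_k\}=\max\{z,f_k\}$. All the $f_k$ are obtained in $O(nm)$ operations from the two smallest entries $c_{hj}$, $h\in Q$, of each column. Each scan takes $O(n(m+\log n))$ operations. $\square$

### 3.4 Greedy algorithm

With the values of Lemma 2, define

$$a_{ik}=\max\{d_i^+t_{ik}^-,\ \gamma_k\},\qquad b_i=\min_{j\in U}\max\{u_{ij},\ \gamma_j\}.$$

By (3),

$$A_{ik}\le a_{ik}\le A_{ik}+2z\qquad\text{and}\qquad a_{ik}\ge3z.\tag{4}$$

Each inequality in (2) is a disjunction: either $k$ is open, or some center is close to $i$ for $t^+$. Since $k$ may be far from $i$ for $t^+$, the scan does not apply directly. The next lemma replaces these disjunctions by one covering requirement per node and a set of sites that must be open.

**Lemma 3** *Let $J^*$ be optimal for $(RPCP_2)$, and let $R_0=RC^*+Z^--z$. For every $i\in V$:*

*(a) $u_i(J^*)\le b_i+RC^*$;*

*(b) $b_i\le a_{ik}+R_0$ for every $k\notin J^*$.*

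**Proof** By Lemma 1 and (4),

$$u_i(J^*)\le a_{ik}+RC^*\qquad k\notin J^*.\tag{5}$$

(a) Let $j$ attain $b_i$. If $j\in J^*$, then $u_i(J^*)\le u_{ij}\le b_i$. Otherwise, apply (5) to $j$ and use $a_{ij}\le\max\{u_{ij},\gamma_j\}=b_i$.

(b) Let $j\in J^*$ attain $u_i(J^*)$. By (5), $u_{ij}\le a_{ik}+R_0$. Moreover, $g_j\le Z(w^-,J^*)\le Z^-+RC^*$. With (3) and (4), this gives

$$\gamma_j\le Z^-+RC^*+2z=3z+R_0\le a_{ik}+R_0.$$

Hence $b_i\le\max\{u_{ij},\gamma_j\}\le a_{ik}+R_0$. $\square$

Algorithm 1 searches for the unknown value $R_0$. For each node $i$, let $s_i$ be a site attaining $t_i^+(U)$.

---

**Algorithm 1:** greedy algorithm for ($RPCP_2$)

**input:** a metric instance. **output:** a set $J\in\Omega$.

1. Compute $z$ and $\gamma$ by Lemma 2, then $a$ and $b$.
2. Find an integer $R\in[0,2D]$ by bisection on Test($R$).
3. **return** the set built by Test($R$), completed arbitrarily to $p$ sites.

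**Test($R$):**

4. $F_i\leftarrow\{k: b_i>a_{ik}+R\}$ for $i\in V$, and $F\leftarrow\bigcup_iF_i$.
5. $B_i\leftarrow\{j:u_{ij}\le b_i+R\}$ for $i\in V$.
6. $Q\leftarrow$ the nodes kept by the scan, run by non-decreasing $\rho_i=(b_i+R)/d_i^++t_i^+(U)$.
7. **if** $|F|+|Q|>p$ **then** fail, **else** succeed with $F\cup\{s_h:h\in Q\}$.

---

**Theorem 1** *On a metric instance, Algorithm 1 performs $O(n(m+\log n)\log D)$ arithmetic operations and returns $J\in\Omega$ such that*

$$Z(w,J)\le3Z_w^*+6Z^-+5RC^*\qquad w\in W.\tag{6}$$

*In particular, it is $(9,5)$-robust.*

**Proof** Since $u_i(U)\le b_i$, the sets $B_i$ are non-empty. For $R\ge R_0$, Lemma 3 shows that $J^*$ meets every $B_i$ and contains $F$, so the test succeeds by (G1). As $R_0$ is an integer in $[0,2D]$, Step 2 finds a successful value $R\le R_0$.

We claim that every node $i$ satisfies

$$u_i(J)\le2(b_i+R)+u_i(U).\tag{7}$$

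This is clear if $B_i$ meets $F$. Otherwise, (G2) gives $h\in Q$ with $\rho_h\le\rho_i$ and a site $s\in B_i\cap B_h$. By (1),

$$t^+_{is_h}\le t^+_{is}+t^+_{hs}+t^+_{hs_h}\le\frac{b_i+R}{d_i^+}+\rho_h\le\frac{b_i+R}{d_i^+}+\rho_i.$$

Multiplying by $d_i^+$ proves (7).

Now let $k\notin J$. Then $k\notin F_i$, so $b_i\le a_{ik}+R$. Using (7), (4) and $R\le R_0$,

$$u_i(J)\le3b_i+2R\le3a_{ik}+5R\le3A_{ik}+6z+5(RC^*+Z^--z).\tag{8}$$

As $z\le Z^-$, the right-hand side is at most $3A_{ik}+6Z^-+5RC^*$. Lemma 1 gives (6), and $Z^-\le Z_w^*$ gives the pair $(9,5)$. Each test takes $O(n(m+\log n))$ operations. $\square$

**Corollary 1** *On a metric instance, Algorithm 1 is:*

*(a) $(3,5)$-robust if $d_i^-=0$ for all $i$;*

*(b) $(7,2)$-robust if $t^-=t^+$;*

*(c) $(6,4)$-robust if every demand node is a site, in the sense that $t_i^+(U)=0$ for all $i$.*

**Proof** (a) Here $Z^-=0$ in (6).

(b) Here $b_i\le a_{ik}$ and $u_i(U)\le A_{ik}$ for all $k$. Thus $F=\emptyset$, and by Lemma 3(a) the test succeeds for all $R\ge RC^*$. So $R\le RC^*$, and (7) gives $u_i(J)\le3A_{ik}+4Z^-+2RC^*$. Apply Lemma 1.

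(c) For $k\notin J$, (7) gives $u_i(J)\le2a_{ik}+4R\le2A_{ik}+4Z^-+4RC^*$. Apply Lemma 1. $\square$

The scenarios used in the first half of Lemma 1 are vertices of the box, so restricting the demands to their bounds does not change $RC^*$. Part (b) therefore covers the model of [Ganesh et al., 2021] with fixed nodes, and improves both constants of their pair $(9,3)$.

### 3.5 Adaptation to the single-stage problem

A solution of ($RPCP_1$) is a set $J\in\Omega$ with an allocation $y:V\to J$. Its radius in $w$ is $\max_id_i^wt^w_{i,y(i)}$, and its regret is again measured against $Z_w^*$. Definition 2 is now read with this radius and with the single-stage optimum $RC_1^*$.

**Theorem 2** *There is a polynomial-time $(9,5)$-robust algorithm for metric instances of $(RPCP_1)$.*

**Proof** The proof of Lemma 1 remains valid when $u_i(J)$ is replaced by $u_{i,y(i)}$ and "$k\notin J$" by "$k\ne y(i)$". The same replacement in Lemma 3 shows that an optimal solution $(J^*,y^*)$ satisfies, for $R_0=RC_1^*+Z^--z$ and all $k\ne y^*(i)$,

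$$u_{i,y^*(i)}\le a_{ik}+R_0\qquad\text{and}\qquad b_i\le a_{ik}+R_0,$$

as well as $u_{i,y^*(i)}\le b_i+R_0$.

Let Test($R$) also fail if $u_{ij}>a_{ik}+R$ for some $i$, some $j\in F_i$ and some $k\ne j$. For $R\ge R_0$ we have $F_i\subseteq\{y^*(i)\}$, so the test still succeeds. Bisection thus finds $R\le R_0$.

If $F_i\ne\emptyset$, allocate $i$ to a site of $F_i$. The added condition gives $u_{i,y(i)}\le a_{ik}+R$ for all $k\ne y(i)$. If $F_i=\emptyset$, allocate $i$ to a site attaining $u_i(J)$. Then (7) gives $u_{i,y(i)}\le3a_{ik}+5R$ for all $k$. We conclude as in (8). $\square$

## 4 Hardness study

We prove that each constant of Theorem 1 is optimal, whatever the value of the other.

### 4.1 The coefficient of the optimal radius

If a polynomial-time algorithm finds the satisfying assignment of every 3-CNF formula that has exactly one, then NP = RP ([Valiant and Vazirani, 1986]). [Balcan et al., 2020] used this result to show that $p$-center instances whose optimum survives perturbations can be hard. We apply the same idea to obtain instances with $RC^*=0$.

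**Theorem 3** *Let $\lambda\in[1,3]$ be rational, $\alpha<3\lambda$ and $\beta\ge0$. Unless NP = RP, neither $(RPCP_2)$ nor $(RPCP_1)$ has a polynomial-time $(\alpha,\beta)$-robust algorithm on metric instances with certain unit demands and $t^+=\lambda t^-$.*

**Proof** Consider a 3-CNF formula. Create a site $(x,v)$ for each variable $x$ and value $v\in\{0,1\}$. Create a site $(C,\sigma)$ for each clause $C$ and each assignment $\sigma$ of its variables that satisfies it. Let $p$ be the total number of variables and clauses. There is one demand node $i$ for each of the following sets $N_i$:

- the two sites of a variable;
- the sites of a clause;
- $\{(x,v)\}\cup\{(C,\sigma):\sigma(x)\ne v\}$, for a clause $C$, a variable $x$ of $C$ and a value $v$.

A set $J\in\Omega$ meeting every $N_i$ has exactly one site per variable and one per clause. If it contains $(C,\sigma)$, the third family forces it to contain $(x,\sigma(x))$ for each variable $x$ of $C$. Conversely, each satisfying assignment gives a set of $\Omega$ that meets every $N_i$ exactly once. The sets meeting every $N_i$ are therefore in bijection with the satisfying assignments.

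Set $t_{ij}^-=1$ for $j\in N_i$ and $t_{ij}^-=3$ otherwise. Both $t^-$ and $t^+=\lambda t^-$ satisfy (1).

Suppose that there is exactly one satisfying assignment, and let $J^*$ be its set. Allocating each node $i$ to the site of $J^*\cap N_i$ gives a radius of at most $\lambda\le3$ in every scenario. Every other choice of centers or allocation uses a travel time of at least 3. Hence $RC^*=RC_1^*=0$.

Any $J\ne J^*$ misses some $N_i$. Starting from $w^-$, raise $t_{ij}$ to $3\lambda$ for all $j\in J$. In this scenario $J$ has radius $3\lambda$ and $J^*$ has radius 1. An $(\alpha,\beta)$-robust algorithm must therefore return $J^*$. $\square$

Taking $\lambda=3$ rules out $\alpha<9$. The same sets $N_i$ give two further facts.

*Both bounds must be metric.* Let $M_{ij}=0$ for $j\in N_i$ and $M_{ij}=1$ otherwise. Take either $t^-=M$ and $t^+\equiv1$, or $t^-\equiv0$ and $t^+=M$. In each case one bound is metric and $J^*$ is optimal in every scenario. In the scenario $M$, the set $J^*$ has radius 0 and every other set has radius 1. So no pair $(\alpha,\beta)$ is achievable unless NP = RP.

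*The constant 3 in Corollary 1(a) is optimal unless P = NP* (see also [Ganesh et al., 2021]). Take $\lambda=1$, demands in $[0,1]$, and any satisfiable formula. A set meeting every $N_i$ has robustness cost 0. When all demands equal 1, it has radius 1, whereas a set missing some $N_i$ has radius 3.

### 4.2 The coefficient of the robustness cost

This bound goes through an auxiliary covering problem.

**Definition 3** *Consider a loopless digraph with vertex set $X$, and a family $\mathcal H$ of subsets of $X$ called* hubs*. Let $J$ be a set of vertices and hubs. For a vertex $j\in X\setminus J$, consider the conditions:*

- **(P)** *every predecessor of $j$ belongs to $J$;*
- **(H)** *some hub in $J$ contains $j$.*

*The set $J$ is a* strong cover *if every such $j$ satisfies both conditions. It is a* weak cover *if every such $j$ satisfies at least one.*

We rely on three published gap results. In each, a polynomial-time reduction maps satisfiable formulas to the first case and unsatisfiable formulas to the second.

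- **Independent set** ([Arora et al., 1998]). There is an integer $\kappa\ge1$ with the following gap. For a graph $G$ with $N$ vertices and an integer $q\in[0,N]$, the largest independent set has size at least $q+N/\kappa$, or at most $q$.
- **Set cover** ([Trevisan, 2001]). For every $\tau$ there is an integer $K$ with the following gap. For a family $\mathcal S$ of sets of size at most $K$ with union $E$, and an integer $r\ge1$, the smallest cover of $E$ has size at most $r$, or at least $\tau r$.
- **Label cover** ([Arora et al., 1998], [Raz, 1998]). For every $\eta>0$ there is a finite alphabet $\Sigma$ with the following gap. For a bipartite graph with a non-empty set $\Pi_e\subseteq\Sigma^2$ of allowed label pairs on each edge $e$, some labeling of the vertices satisfies all edges, or every labeling satisfies at most a fraction $\eta$ of them.

**Lemma 4** *Given a digraph, hubs and an integer $p\in[1,|X|]$, it is NP-hard to distinguish instances that have a strong cover of size at most $p$ from those that have no weak cover of size at most $p$.*

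**Proof** Fix the constants in this order: $\kappa$, then $\tau=256\kappa^2$, then $K$, then $\eta=1/(8\kappa K^2)$, then $\Sigma$. Apply the three reductions to the same formula. Let $M$ be the number of label cover edges.

Taking disjoint copies of an instance, and multiplying $q$ or $r$ accordingly, preserves its gap. First copy the set cover instance so that $N$ divides $r$, and set $\Delta=rK^{|\Sigma|}$. Then copy $G$ so that

$$N=8\kappa\Delta M.$$

Assign to each vertex $x$ of $G$ a label cover edge $e(x)$, using each edge $8\kappa\Delta$ times. For $\pi\in\Pi_e$ and an endpoint $v$ of $e$, let $\pi_v$ be the label that $\pi$ gives to $v$.

**Construction**

Each vertex $x$ of $G$ gives a *selection block*. Its vertices are $x$ and the *options* $(x,\pi)$ for $\pi\in\Pi_{e(x)}$. Its hubs are the pairs $\{x,(x,\pi)\}$. Any two options of the block are joined by arcs in both directions. So are any two vertices that are adjacent in $G$.

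Each edge $e$, endpoint $v$ of $e$ and map $\chi:\Sigma\to\{1,\dots,K\}$ give a *penalty block* $(e,v,\chi)$. Its vertices are a copy of $E$ and its hubs are a copy of $\mathcal S$. Each of its vertices receives an arc from every option $(x,\pi)$ such that $v$ is an endpoint of $e(x)$ and $\chi(\pi_v)=1$. The edge $e(x)$ need not be $e$.

Let $P$ be the total number of vertices in the selection blocks, and set

$$p=P-q-4\Delta M.$$

Since $P\ge2N$, we have $1\le p\le|X|$. The construction is polynomial because $K$ and $\Sigma$ are constant.

**Satisfiable formula**

Take an independent set $I$ of size $q+8\Delta M$, a cover of $E$ by at most $r$ sets, and a labeling $\ell$ that satisfies all edges. Note that $|E|\le Kr$.

Start with all vertices of the selection blocks. For each $x\in I$, remove $x$ and its option that agrees with $\ell$, and add the hub containing both. In a penalty block $(e,v,\chi)$, take all vertices if $\chi(\ell(v))=1$, and take the hubs of the cover otherwise. Call the result $J$.

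Every vertex outside $J$ satisfies (H). The removed vertices of the selection blocks satisfy (P), because $I$ is independent and at most one option is removed per block. A penalty vertex outside $J$ lies in a block with $\chi(\ell(v))\ne1$. Its predecessors have $\pi_v\ne\ell(v)$, so none of them was removed. Thus $J$ is a strong cover.

For fixed $(e,v)$, a fraction $1/K$ of the maps satisfy $\chi(\ell(v))=1$. The penalty blocks of $(e,v)$ therefore contribute at most $K^{|\Sigma|}(|E|/K+r)\le2\Delta$ elements. There are $2M$ such pairs, so $|J|\le P-|I|+4\Delta M=p$.

**Unsatisfiable formula**

Suppose that $J$ is a weak cover with $|J|\le p$. Call a vertex *missing* if it is not in $J$. Call a selection block *active* if one of its options is missing. The *saving* of a selection block is its number of missing vertices minus its number of hubs in $J$.

Every saving is at most 2. This is clear if at most one option is missing. If several are missing, each violates (P), so its only hub is in $J$ and the saving is at most 1.

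An inactive block saves at most 1. It saves 1 only if its vertex $x$ is missing and none of its hubs is in $J$. Such a vertex $x$ satisfies (P), so these vertices form an independent set of $G$, of size at most $q$.

Let $N'$ be the number of active blocks, and $Y$ the number of elements of $J$ in the penalty blocks. We obtain $p\ge|J|\ge P-q-2N'+Y$, that is, $4\Delta M+Y\le2N'$. Hence

$$N'\ge2\Delta M\qquad\text{and}\qquad Y\le2N=16\kappa\Delta M.\tag{9}$$

Call an edge *active* if it is assigned to an active block. By (9), at least $M/(4\kappa)$ edges are active.

We now use the usual list-decoding argument for label cover ([Lund and Yannakakis, 1994]). Let $L_v$ be the set of labels $\pi_v$ over all missing options $(x,\pi)$ such that $v$ is an endpoint of $e(x)$. Give each $v$, independently, a uniform random label of $L_v$, or any label if $L_v$ is empty. An active edge whose two lists have size less than $K$ is satisfied with probability at least $1/K^2$. There are thus at most $\eta K^2M=M/(8\kappa)$ such edges. So at least $M/(8\kappa)$ edges $e$ have an endpoint $v$ with $|L_v|\ge K$.

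For such a pair $(e,v)$, the fraction of maps $\chi$ that take the value 1 somewhere on $L_v$ is at least $1-(1-1/K)^K>1/2$. In each corresponding penalty block, every vertex has a missing predecessor. It therefore belongs to $J$ or to a hub in $J$. Replacing each vertex of $J$ in the block by a set containing it gives a cover of $E$. Hence the block contains at least $\tau r$ elements of $J$, and

$$Y>\frac{M}{8\kappa}\cdot\frac{K^{|\Sigma|}}{2}\cdot\tau r=16\kappa\Delta M.$$

This contradicts (9). $\square$

**Theorem 4** *Let $\alpha\ge1$ and $\beta<5$. Unless P = NP, $(RPCP_2)$ has no polynomial-time $(\alpha,\beta)$-robust algorithm on metric instances, even if every demand interval is $[0,1]$.*

**Proof** Take an instance of Lemma 4 and keep its value of $p$. The sites are its vertices and hubs. Each arc $i=(k,j)$, from $k$ to $j$, is a demand node with demand in $[0,1]$ and

$$t^-_{is}=\begin{cases}0&\text{if }s=k,\\1&\text{otherwise,}\end{cases}\qquad t^+_{is}=\begin{cases}1&\text{if }s=j,\\2&\text{if }s\text{ is a hub containing }j,\\5&\text{otherwise.}\end{cases}$$

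Inequality (1) is trivial when rows $i$ and $h$ are equal. If they differ in $t^-$, then $t^-_{is}+t^-_{hs}\ge1$ for all $s$. If they differ in $t^+$, then $t^+_{is}+t^+_{hs}\ge4$ for all $s$, and the third term of (1) is at least 1. So the instance is metric. As $d^-=0$, we have $g_s=0$ and $A_{is}=t^-_{is}$.

Suppose that a strong cover of size at most $p$ exists. Adding sites keeps it strong, so there is a strong cover $J^*\in\Omega$. Consider a node $i=(k,j)$. If $j\in J^*$, then $u_i(J^*)=1$. Otherwise $u_i(J^*)=2$ by (H), and $k\in J^*$ by (P), so that $A_{is}=1$ for all $s\notin J^*$. In both cases $u_i(J^*)\le A_{is}+1$ for all $s\notin J^*$. Lemma 1 gives $RC^*\le1$.

If $J\in\Omega$ is not a weak cover, there is an arc $i=(k,j)$ such that $J$ contains neither $j$, nor $k$, nor a hub containing $j$. Then $u_i(J)=5$, whereas $\alpha A_{ik}+\beta RC^*\le\beta<5$. By Lemma 1, $J$ is not $(\alpha,\beta)$-robust.

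An $(\alpha,\beta)$-robust algorithm therefore returns a weak cover of size $p$ in the first case of Lemma 4. It cannot do so in the second case. Checking its output distinguishes the two cases. $\square$

Theorems 1, 3 and 4 give the result announced in the introduction.

**Corollary 2** *Assume NP $\ne$ RP. There is a polynomial-time $(\alpha,\beta)$-robust algorithm for metric instances of $(RPCP_2)$ if and only if $\alpha\ge9$ and $\beta\ge5$.*

## 5 Conclusions

We asked what a polynomial-time method can guarantee for ($RPCP_2$) when both bounds on the travel times are metric. Assuming NP $\ne$ RP, the answer is the single pair $(9,5)$, and a greedy algorithm attains it. Uncertain travel times are needed for both lower bounds, since the same algorithm achieves $(7,2)$ when only the demands are uncertain.

Three variants are not fully settled here. We do not know whether $\beta=5$ is optimal for ($RPCP_1$), as the proof of Theorem 4 uses recourse. We also do not know whether $\alpha=7$ is optimal for certain travel times, or what the best pairs are when every demand node is a site.

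Our results are worst-case bounds, and we have not tested the algorithm numerically. Its value as a starting solution for the exact methods of [Duran-Mateluna et al., 2023] remains to be evaluated.
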